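# A short proof of structured recovery in wavelet and local cosine dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borup, Gribonval and Nielsen showed that Basis Pursuit and (Orthogonal) Matching Pursuit recover structured representations in the union of a wavelet basis and a local cosine (Wilson) basis. The generators must have compact support and decaying Fourier transforms, and the representation must avoid the lowest-frequency atoms and have sufficiently few terms in each time-frequency block. We give a short, self-contained proof. It rests on one inner product bound, which follows from the subadditivity of the square root. Infinite supports are allowed, the constants are no worse, and the hypothesis on the wavelet is weak enough to admit the Haar basis.

*Key words and phrases.* Sparse recovery, cumulative coherence, greedy algorithms, wavelets, local cosines.

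## 1. Introduction

Let $\mathbf\Phi=[e_i]_{i\in F}$ be a countable family of unit vectors in a Hilbert space $\mathcal H$, and suppose that the map $\mathbf\Phi S=\sum_i S_ie_i$ is bounded from $\ell^2(F)$ to $\mathcal H$. Given a signal $X=\mathbf\Phi S$, we wish to find $S$.

*Basis Pursuit* (BP) minimizes $\|T\|_1$ over all $T\in\ell^1(F)$ with $\mathbf\Phi T=X$. We call it feasible if such a $T$ exists. The greedy algorithms start from $S^0=0$. While the residual $r_t=X-\mathbf\Phi S^t$ is nonzero, they select an index $i_t$ maximizing $|\langle r_t,e_i\rangle|$. A maximizer exists because these numbers are square summable. They then obtain $S^{t+1}$ by changing the entries of $S^t$ in a set $J_t$ so as to minimize $\|r_{t+1}\|$. *Matching Pursuit* (MP) takes $J_t=\{i_t\}$, and *Orthogonal Matching Pursuit* (OMP) takes $J_t=\{i_0,\dots,i_t\}$.

The classical guarantees compare the size of the support of $S$ with the coherence of the dictionary [3, 6], or with its cumulative coherence [11]. They say little once two atoms are nearly parallel. The setwise Babel functions of [7, 1] avoid this difficulty by depending on the support itself. We use the variant

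$$
\nu_p(I):=\sup_{i\in F}\Big(\sum_{k\in I\setminus\{i\}}|\langle e_i,e_k\rangle|^p\Big)^{1/p},\qquad I\subseteq F,\quad 1\le p<\infty. \tag{1}
$$

It dominates the function $\mu_p(\mathbf\Phi,I)$ of [1], where the supremum runs over $i\notin I$ only.

**Lemma 1.** *Let $S\in\ell^2(F)$ have support $I$, let $X=\mathbf\Phi S$, and suppose that $\nu_1(I)<1/2$. Then $S$ is recovered in the following sense.*

*(a) Whenever BP is feasible, in particular when $S\in\ell^1(F)$, its unique solution is $S$.*

*(b) MP and OMP select only indices in $I$, and their iterates reach $S$ or converge to it in $\ell^2(F)$. If $I$ is finite, OMP reaches $S$ in $|I|$ steps.*

Criteria of this kind are well known [11, 7, 8]. Appendix B gives a direct proof that covers infinite supports. For BP it follows the null space argument of Donoho and Elad [3], in a setwise form like that of Donoho and Kutyniok [4]. For the greedy selection it follows the usual diagonal dominance argument [5, Chap. 5].

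Our dictionary is the union of a wavelet basis $\{\phi_k\}\cup\{\psi_{j,k}\}$ and a local cosine basis $\{g_{n,m}\}$, a combination used for audio signals by Daudet and Torrésani [2]. Consider a signal

$$
X=\sum_{j\ge0}\sum_{n\in\mathbb Z}\sum_{\ell=0}^{2^j-1}\big(c_{j,2^jn+\ell}\,\psi_{j,2^jn+\ell}+d_{n,2^j+\ell}\,g_{n,2^j+\ell}\big) \tag{2}
$$

with square summable coefficients, and put

$$
N_j(\mathbf c,\mathbf d):=\sup_{n\in\mathbb Z}\max\big(\#\{\ell: c_{j,2^jn+\ell}\ne0\},\ \#\{\ell: d_{n,2^j+\ell}\ne0\}\big),
$$

where $0\le\ell<2^j$. The purpose of this note is to simplify the proof of the following theorem of Borup, Gribonval and Nielsen [1, Theorem 1].

**Theorem 1.** *Suppose that the two orthonormal bases satisfy the support and Fourier decay conditions (3) and (4) below. There is a constant $K>0$, depending only on the constants in these conditions, such that if*

$$
\sum_{j\ge0}N_j(\mathbf c,\mathbf d)\,2^{-j/2}<K,
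$$

*then BP, MP and OMP recover $(\mathbf c,\mathbf d)$ from the signal (2), in the sense of Lemma 1.*

The only earlier proof we know is that of [1]. It splits a frequency integral into three regions to obtain decay of order $A>1$ for the inner products. It carries this decay through three separate sums, one for each type of atom, and in the end retains only the order $1/2$. Recovery is then deduced from a criterion in [11, 7].

We work with the order $1/2$ throughout. At this order the frequency weight is subadditive, so the integral needs no splitting. The resulting bound, a constant times $(2^j+m)^{-1/2}$, treats the two bases alike, so one count replaces the three sums. The fact that decay of order $1/2$ removes the dependence on the wavelet scale was used for the Fourier basis by Jones, Adcock and Hansen [9, Sec. VI]. Krahmer and Ward [10] have a corresponding bound for the discrete Haar basis. Here subadditivity extends that observation to windowed cosines.

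## 2. The dictionary and its coherence

**2.1. The two bases.** Put $\phi_k(x)=\phi(x-k)$, $\psi_{j,k}(x)=2^{j/2}\psi(2^jx-k)$ and

$$
g_{n,m}(x)=\sqrt2\,g(x-n)\cos\big(\pi(m+\tfrac12)(x-n)\big),
$$

for $k,n\in\mathbb Z$ and integers $j,m\ge0$. We assume that $\mathcal B^1=\{\phi_k\}\cup\{\psi_{j,k}\}$ and $\mathcal B^2=\{g_{n,m}\}$ are orthonormal bases of $L^2(\mathbb R)$. We take $\mathbf\Phi=\mathcal B^1\cup\mathcal B^2$ and identify atoms with their indices.

We use the unitary Fourier transform $\hat f(\xi)=(2\pi)^{-1/2}\int f(x)e^{-\mathrm ix\xi}\,dx$. The standing hypotheses are that, for some $\lambda,C>0$ and $A>1$,

$$
\operatorname{supp}\phi,\ \operatorname{supp}\psi\subseteq[-\lambda,\lambda],\qquad \operatorname{supp}g\subseteq[-\tfrac12,\tfrac32], \tag{3}
$$

$$
|\hat\phi(\xi)|,\ |\hat\psi(\xi)|\le C(1+|\xi|)^{-1/2},\qquad |\hat g(\xi)|\le C(1+|\xi|)^{-A}. \tag{4}
$$

In [1] the exponent $A$ is required of all three functions, which implies (4). We set

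$$
D:=\frac{C^2}{A-1},\qquad B:=\sqrt2\,\big(2D+\sqrt D\big).
$$

**2.2. Time-frequency blocks.** The atoms $\phi_k$, $\psi_{j,k}$ and $g_{n,m}$ are given the *positions* $k$, $\lfloor2^{-j}k\rfloor$ and $n$, respectively. The atoms of *level* $j\ge0$ are the $\psi_{j,k}$ and the $g_{n,m}$ with $2^j\le m<2^{j+1}$. A set $I$ is *admissible* if all its atoms have a level, that is, if it contains no $\phi_k$ and no $g_{n,0}$.

Let $N_j(I)$ be the largest number of atoms of $I$ that have level $j$, share a position, and lie in the same basis. The support $I$ of the representation (2) is admissible, and $N_j(I)=N_j(\mathbf c,\mathbf d)$.

**2.3. Inner products between the two bases.** We need a single estimate, proved in Appendix A.

**Lemma 2.** *Assume (4). Let $u=\psi_{j,k}$, or let $u=\phi_k$ and $j=0$. Then, for all $n\in\mathbb Z$ and $m\ge0$,*

$$
|\langle u,g_{n,m}\rangle|\le B\,(2^j+m)^{-1/2}.
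$$

*In particular, an atom of level $j$ in either basis has inner product at most $B2^{-j/2}$ in modulus with every atom of the other basis.*

**2.4. The cumulative coherence bound.** The rest is counting.

**Theorem 2.** *Assume (3) and (4). For every admissible set $I$ and every $1\le p<\infty$,*

$$
\nu_p(I)^p\le(2\lambda+4)\,B^p\sum_{j\ge0}N_j(I)\,2^{-jp/2}.
$$

*Proof.* An atom at position $n$ is supported within distance $\lambda+\frac12$ of $n+\frac12$ if it lies in $\mathcal B^1$, and within distance $1$ if it lies in $\mathcal B^2$. Atoms from different bases are therefore orthogonal unless their positions differ by at most $\lambda+\frac32$.

Fix any atom $e_i$. The nonzero terms of the sum in (1) come from the other basis, and from at most $2\lambda+4$ positions. So at most $(2\lambda+4)N_j(I)$ of them have level $j$. By Lemma 2, each of these is at most $B^p2^{-jp/2}$. Summing over $j$ proves the claim. □

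Theorem 1 now follows with an explicit constant.

**Corollary 1.** *Under (3) and (4), Theorem 1 holds with $K=\dfrac1{(4\lambda+8)B}$.*

*Proof.* Let $I$ be the support of $(\mathbf c,\mathbf d)$. Theorem 2 gives $\nu_1(I)<1/2$, and Lemma 1 applies. □

Nothing is lost in the constants. Theorem 2 of [1] has the factor $(2\lambda+3)\tilde C^p$, where

$$
\tilde C=2^{3/2}(2^A+3^A)D>10\sqrt2\,D.
$$

Under the hypotheses of [1], read with our normalization of the Fourier transform, $1=\|\hat\psi\|_2^2\le2C^2/(2A-1)\le D$. Hence $B\le3\sqrt2\,D<\frac3{10}\tilde C$. Since $2\lambda+4\le\frac43(2\lambda+3)$, we obtain for all $p\ge1$

$$
(2\lambda+4)B^p<\tfrac25\,(2\lambda+3)\tilde C^p,\qquad K>\frac52\cdot\frac1{(6+4\lambda)\tilde C}.
$$

Thus we recover [1, Theorem 2], and $K$ exceeds the threshold of [1, Corollary 1]. Moreover, the left side of condition (4) of [1] is at most $2\nu_1(I)<1$. The results on noise and thresholding that [1] quotes from the literature therefore apply here as they do there.

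**Example 1.** The Haar scaling function and wavelet satisfy (3) with $\lambda=1$, and

$$
|\hat\phi(\xi)|,\ |\hat\psi(\xi)|\le(2\pi)^{-1/2}\min(1,4/|\xi|)\le(1+|\xi|)^{-1/2}.
$$

So Theorem 1 applies to the Haar basis together with any local cosine basis whose window is $C^\infty$ and supported in $[-\frac12,\frac32]$. The hypotheses of [1] exclude this case, since they force $\psi$ to be continuous.

## 3. Conclusion

Under (3) and (4), the recovery theorem of [1] comes from two facts. An atom meets the other basis at a bounded number of positions, and an atom of level $j$ has correlation $O(2^{-j/2})$ with the whole of the other basis. No finer description of the interaction between different levels is needed.

## Appendix A. The inner product estimate

*Proof of Lemma 2.* By (4),

$$
|\hat u(\xi)|\le C2^{-j/2}(1+2^{-j}|\xi|)^{-1/2}=C(2^j+|\xi|)^{-1/2},
$$

and

$$
C\|\hat g\|_1\le2D,\qquad \int|\xi|\,|\hat g(\xi)|^2\,d\xi\le C^2\int(1+|\xi|)^{1-2A}\,d\xi=D.
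$$

The atom $g_{n,m}$ is $2^{-1/2}$ times the sum of the two functions $v(x)=g(x-n)e^{\mathrm i\omega(x-n)}$ with $\omega=\pm\pi(m+\frac12)$. For each of them $|\hat v(\xi)|=|\hat g(\xi-\omega)|$. As $m\le|\omega|\le|\xi|+|\xi-\omega|$,

$$
(2^j+m)^{1/2}\le(2^j+|\xi|)^{1/2}+|\xi-\omega|^{1/2}.
$$

Multiply by $|\hat u(\xi)\hat v(\xi)|$ and integrate. Plancherel's formula, the Cauchy–Schwarz inequality and $\|\hat u\|_2=1$ give

$$
(2^j+m)^{1/2}|\langle u,v\rangle|\le C\|\hat g\|_1+\int|\hat u(\xi)|\,|\xi-\omega|^{1/2}|\hat g(\xi-\omega)|\,d\xi\le2D+\sqrt D.
$$

Adding the two contributions and multiplying by $2^{-1/2}$ proves the lemma. □

## Appendix B. The recovery criterion

*Proof of Lemma 1.* Write $\theta=\nu_1(I)<1/2$.

(a) Let $T\in\ell^1(F)$ represent $X$, and put $h=T-S$. Since $\mathbf\Phi h=0$,

$$
h_i=-\sum_{k\ne i}h_k\langle e_k,e_i\rangle,\qquad i\in I. \tag{5}
$$

If $S\in\ell^1(F)$, summing over $i\in I$ gives $\|h_I\|_1\le\theta\|h\|_1$, where $h_I$ is the restriction of $h$ to $I$. Hence

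$$
\|T\|_1-\|S\|_1\ge\|h_{F\setminus I}\|_1-\|h_I\|_1\ge(1-2\theta)\|h\|_1,
$$

which is positive unless $T=S$.

In fact the existence of $T$ forces $S\in\ell^1(F)$. Regard (5) as a fixed point equation for $h_I$, with the summable sequence $h_{F\setminus I}=T_{F\setminus I}$ held fixed. By (1), the right side defines an affine contraction of both $\ell^1(I)$ and $\ell^\infty(I)$. Its unique bounded fixed point $h_I$ is therefore summable.

(b) For every $z\in\ell^2(F)$ supported in $I$, definition (1) gives

$$
|\langle\mathbf\Phi z,e_i\rangle-z_i|\le\theta\|z\|_\infty,\qquad i\in F. \tag{6}
$$

Put $z^t=S-S^t$ and $a_t=\|z^t\|_\infty$, so that $r_t=\mathbf\Phi z^t$. Suppose that all indices selected before step $t$ lie in $I$. Then $z^t$ is supported in $I$. If $r_t=0$, then (6) gives $S^t=S$. Otherwise $a_t>0$. Applying (6) first at a largest entry of $z^t$ and then at $i_t$, we get

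$$
|\langle r_t,e_{i_t}\rangle|\ge(1-\theta)a_t,\qquad |z^t_{i_t}|\ge(1-2\theta)a_t>0. \tag{7}
$$

Thus $i_t\in I$, and by induction every selected index lies in $I$.

The residual $r_{t+1}$ is orthogonal to the atoms in $J_t$, so OMP never repeats an index. If $I$ is finite, OMP therefore stops at $S$ after $|I|$ steps. If either algorithm runs forever, then

$$
\|r_{t+1}\|^2\le\|r_t\|^2-|\langle r_t,e_{i_t}\rangle|^2\le\|r_t\|^2-(1-\theta)^2a_t^2,
$$

so $a_t\to0$. That is, $S^t\to S$ uniformly.

It remains to obtain convergence in $\ell^2(F)$. For $i\in J_t$, (6) gives $|z_i^{t+1}|\le\theta a_{t+1}$, and the other entries do not change at step $t$. Hence $a_{t+1}\le a_t$. An entry $z_i^t$ equals $S_i$ until $i$ is first selected. If this happens at step $s$, then (7) gives $|z_i^t|\le a_s\le|S_i|/(1-2\theta)$ for all $t\ge s$. So $|z_i^t|\le|S_i|/(1-2\theta)$ for all $i$ and $t$, and dominated convergence gives $\|z^t\|_2\to0$. □
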